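# Sharp sample size and bandwidth conditions for small-step approximate dynamic programming with Gaussian local approximators

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate dynamic programming; Low-discrepancy sampling; Nadaraya–Watson models; Error propagation; Reversible Markov chains

## Abstract

The usual analysis of approximate dynamic programming (ADP) adds up the approximation errors of the $T$ stages. For Nadaraya–Watson (NW) models on $L$ points in dimension $n$, it asks for $L\gg T^n$. We determine what is actually needed for Lipschitz problems whose state moves by $O(1/T)$ per stage and stays away from the boundary of the sampled cube. The dimension is fixed, and the same sample and the same Gaussian kernel, of bandwidth $\sigma$, are used at all stages. For the Sobol', Niederreiter, Faure and Halton sequences, the error in the optimal cost vanishes for all such problems if and only if $\sigma\sqrt T\to0$ and $L^{1/n}(\sigma+1/T)\to\infty$. Hence a convergent bandwidth exists exactly when $L\gg T^{n/2}$, whereas a bandwidth covering a bounded number of points converges exactly when $L\gg T^n$. Sufficiency rests on an error bound, valid for arbitrary samples, in which the discrepancy is not multiplied by the horizon. Necessity rests on a friction effect: with boundedly many points per kernel, the scheme loses a fixed fraction of the speed of a slow drift.

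## 1. Introduction

Consider a system that is reviewed $T$ times during a fixed planning period, such as a reservoir or a stock of goods. Its state $x_t\in\mathbb R^n$ obeys

$$x_{t+1}=x_t+\frac1T f(x_t,u_t,\theta_t),\qquad t=0,\dots,T-1,\tag{1}$$

where $u_t\in U$ is a decision and the $\theta_t$ are independent disturbances. Decisions are taken in closed loop to minimize the expectation of

$$\frac1T\sum_{t=0}^{T-1}h(x_t,u_t,\theta_t)+H(x_T).$$

Approximate dynamic programming (ADP) solves the Bellman equations at $L$ sample states and extends the results to the other states by a model [1]. Cervellera, Gaggero and Macciò [2] proposed to combine Gaussian Nadaraya–Watson (NW) models with low-discrepancy samples, and to choose the bandwidth from the number of points that the kernel covers. Their convergence argument keeps $T$ fixed and uses the fact that a uniform error $\varepsilon$ per stage gives a total error of at most $T\varepsilon$. In their experiments they shorten the recursion from 50 stages to 5, partly to contain this accumulation.

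This raises the question studied here. *How many low-discrepancy points does a horizon $T$ really require, and how many of them must the kernel cover?*

The closest error estimates we know concern Shepard's method, which is the NW model under another name. Junge and Schreiber [3, Theorem 3] and Alla, Oliveira and Santin [4, Theorem 4.5] treat infinite-horizon problems with compactly supported kernels. Their bounds have the order of the dispersion of the sample divided by the time step. For (1) this reads $TL^{-1/n}$ and requires $L\gg T^n$, where $a\gg b$ means $a/b\to\infty$. Each step of the system must then be much longer than the spacing of the points. Piecewise linear interpolation behaves better because it reproduces affine functions, but it needs a mesh (see [5,6]). NW weights do not reproduce affine functions, so they add a spurious drift at every stage.

We show that these drifts largely cancel. The results concern Lipschitz problems whose trajectories stay away from the boundary, solved with one sample and one Gaussian bandwidth $\sigma$ for all stages. The contributions are the following.

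- For every sample, the error in the optimal cost is at most $C(\sigma\sqrt T+\eta)$, where $\eta$ is a discrepancy at scale $\sigma$. No factor $T$ multiplies $\eta$ (Theorem 1).
- On every sample with boundedly many points per cube of side $\sigma$, the scheme loses a fixed fraction of the speed of a slow constant drift (Theorem 2).
- For the standard low-discrepancy sequences, the scheme converges for all problems in the class if and only if
$$\sigma\sqrt T\to0\qquad\text{and}\qquad L^{1/n}\Big(\sigma+\frac1T\Big)\to\infty\tag{2}$$
(Theorem 3). The exact requirement on the sample size is therefore $L\gg T^{n/2}$.

Several tools are borrowed. The reading of a local averaging scheme as a finite decision problem is due to Gordon [7]; see also [8]. We use the forward–backward martingales of Lyons and Zheng [9], Nash's method [10], and the entropy inequality as in [11]. Convergence without pointwise consistency is known for graph Laplacians [12]. The link between the mobility and the diffusivity of a reversible walk is the Einstein relation [13–15], which motivates Theorem 2. Those works concern linear problems, mostly in random media. Here the sample is deterministic, and Theorem 1 must hold for a controller that can exploit the errors of the model.

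Section 2 reviews the scheme, and Section 3 collects properties of NW models and of low-discrepancy samples. Error propagation is analyzed in Section 4. Section 5 derives the conditions on sample size and bandwidth, and Section 6 concludes.

## 2. Review of the approximate dynamic programming scheme

Let $X=[0,1]^n$. Given $r>0$, put $D_i=[ir,1-ir]^n$ for $i=1,\dots,4$. Let $X_0$ be the set of initial states.

**Assumption 1.** The set $U$ is compact. The functions $f,h,H$ are Borel, continuous in $u$ and $\Lambda$-Lipschitz in $x\in\mathbb R^n$, and $|f|,|h|\le\Lambda$. Every trajectory of (1) that starts in $X_0$ stays in $D_4$.

Fix sample points $z_1,\dots,z_L\in X$ and a bandwidth $\sigma>0$. The NW weights are

$$w_j(y)=\frac{\exp(-|y-z_j|^2/2\sigma^2)}{\sum_i\exp(-|y-z_i|^2/2\sigma^2)},\qquad y\in\mathbb R^n.$$

We regard $w(y)$ as a probability law on the sample. Starting from $\tilde J_T=H$, the scheme computes

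$$\hat J_t=\sum_j\tilde J_t(z_j)\,w_j,\qquad
\tilde J_t(z)=\min_{u\in U}\mathrm E\Big[\frac{h(z,u,\theta_t)}T+\hat J_{t+1}\Big(z+\frac{f(z,u,\theta_t)}T\Big)\Big].\tag{3}$$

With $J_0^\circ$ the exact optimal cost, its error is

$$\mathrm{err}=\sup_{x\in X_0}|\hat J_0(x)-J_0^\circ(x)|.$$

The laws of the $\theta_t$ are arbitrary. They may be empirical laws, as in [2], in which case $J_0^\circ$ refers to those laws.

We run a process $\xi_t$ on the sample alongside the true state, with the same decisions and disturbances. Given $x_0=x$, draw $\xi_0$ from $w(x)$. Then draw $\xi_{t+1}$ from $w(y_t)$, where

$$y_t=\xi_t+f(\xi_t,u_t,\theta_t)/T.$$

A *strategy* chooses $u_t$ as a function of the joint past. Let $\tau$ be the first $t$ with $|\xi_t-x_t|>r/(1+\Lambda)$, or $\tau=T$ if there is none. For $t<\tau$ we have $|y_t-x_{t+1}|\le r$, so both $\xi_t$ and $y_t$ lie in $D_3$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $T$, $L$ or $\sigma$.

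**Lemma 1.** *Under Assumption 1, $\mathrm{err}\le2\Lambda\sqrt n$ and*

$$\mathrm{err}\le C\sup\mathrm E\Big[|\xi_0-x|+\max_{l\le\tau}\Big|\sum_{t<l}(\xi_{t+1}-y_t)\Big|\Big],$$

*where the supremum is over $x\in X_0$ and all strategies.*

**Proof.** Eq. (3) is the exact Bellman recursion for $\xi$. Thus $\hat J_0(x)$ and $J_0^\circ(x)$ are the minimal expected costs of the two processes over the same class of strategies. It follows that

$$\mathrm{err}\le2\Lambda\sup\mathrm E\max_{t\le T}|\xi_t-x_t|\le2\Lambda\sqrt n.$$

If $\tau<T$, the maximum over $t\le\tau$ exceeds $r/(1+\Lambda)$. Hence the maximum over $t\le T$ is always at most $C$ times the maximum over $t\le\tau$. By the discrete Gronwall lemma, the latter is at most $e^\Lambda$ times the bracket in the statement. □

## 3. Nadaraya–Watson kernel models and low-discrepancy sampling

### 3.1. Nadaraya–Watson models

Let $K$ and $k$ be the centered Gaussian densities with covariances $\sigma^2I$ and $\sigma^2I/2$, so that $K=k*k$. Let $\mu$ be the empirical probability measure of the sample and $\lambda$ the Lebesgue measure on $X$. Define

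$$p=K*\mu,\qquad q=k*\mu,\qquad \eta=\sup_{\mathbb R^n}|k*(\mu-\lambda)|,\qquad N=L\sigma^n.$$

The number $\eta$ is the discrepancy seen by the kernel, and $N$ measures how many points the kernel covers. The error of the model on the identity map is the mean shift [16]

$$m(y)=\sum_jw_j(y)(z_j-y)=\sigma^2\nabla p(y)/p(y).$$

Write $d(y)$ for the distance from $y$ to the sample. An *$s$-cube* is a closed axis-parallel cube of side $s$. We will often need the bound

$$\sum_jw_j(y)\exp(|z_j-y|^2/4\sigma^2)\le C.\tag{4}$$

**Lemma 2.** *The following hold with constants depending only on $n$.*

*(a) If every $\sigma$-cube contains at most $M$ sample points, the left side of (4) is at most $CM\exp(d(y)^2/2\sigma^2)$. Moreover,*
$$\sum_jw_j(y)|z_j-y|^2\le4\sigma^2\log(CM)+2d(y)^2.$$

*(b) There are $\eta_0,R>0$ with the following property. If $\sigma\le1$ and $\eta\le\eta_0$, then every $\sigma$-cube has $\mu$-measure at most $C\sigma^n$, and every ball of radius $R\sigma$ centered in $X$ has $\mu$-measure at least $c\sigma^n$. Furthermore, $c\le p(y)\le2$ and (4) hold whenever $\operatorname{dist}(y,X)\le\sigma$.*

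**Proof.** (a) The left side of (4) equals

$$\frac{\sum_j\exp(-|z_j-y|^2/4\sigma^2)}{\sum_j\exp(-|z_j-y|^2/2\sigma^2)}.$$

Summing over a tiling by $\sigma$-cubes bounds the numerator by $CM$. The nearest point bounds the denominator from below. Jensen's inequality gives the second claim.

(b) The bound on cubes follows from $q\le1+\eta\le2$. We have $|p-K*\lambda|\le\eta$, and $K*\lambda\ge c$ within distance $\sigma$ of $X$. This gives the bounds on $p$ for small $\eta_0$. The numerator above is then at most $CN$ and the denominator at least $cN$, which proves (4). Finally, points farther than $R\sigma$ from $y$ contribute at most $Ce^{-R^2/4}$ to $p(y)$. For large $R$, the bound on balls follows. □

Let $P_{ij}=w_j(z_i)$ be the transition matrix of $\xi$ when $f=0$. It is reversible with respect to the probability law $\pi_i\propto p(z_i)$. Its spectrum lies in $[0,1]$, because $K$ is positive definite.

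For a process $\xi$ on the sample, the *free chain* is the Markov chain with matrix $P$ and the same initial law. Let $\mathrm{Ent}_t$ be the relative entropy of the law of $(\xi_0,\dots,\xi_t)$ with respect to that of the free chain. Let $\rho_t$ be the density, with respect to $\pi$, of the free chain at time $t$. Norms of functions on the sample are taken with respect to $\pi$.

Since $w_j(y+a)\propto w_j(y)\exp(a\cdot z_j/\sigma^2)$, the relative entropy of $w(y+a)$ with respect to $w(y)$ is

$$\sigma^{-4}\int_0^1s\operatorname{Var}_{w(y+sa)}(a\cdot z)\,ds.$$

Suppose that (4) holds whenever $d(y)\le\sigma$, and that $|y_s-\xi_s|\le\ell\le\sigma$ for all $s$. Given $\xi_0,\dots,\xi_s$, the law of $\xi_{s+1}$ is a mixture of laws $w(\xi_s+a)$ with $|a|\le\ell$. Convexity and the chain rule for relative entropy then give, for every strategy,

$$\mathrm{Ent}_t\le Ct\ell^2/\sigma^2.\tag{5}$$

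The next identity expresses certain errors of the model as averages of antisymmetric functions of two sample points. Related identities for Gaussian weights are used in particle models of fluids [17].

**Lemma 3.** *Let $\varphi\in C^1(\mathbb R^n)$, with $\varphi$ and $\nabla\varphi$ of at most linear growth. With $Z$ a standard Gaussian vector, put*

$$g_\varphi(z,z')=(z'-z)\,\mathrm E\,\varphi\Big(\frac{z+z'}2+\frac\sigma2Z\Big).$$

*Then $g_\varphi(z',z)=-g_\varphi(z,z')$, and*

$$\sum_jw_j(z)\,g_\varphi(z,z_j)=\frac{\sigma^2}{p(z)}\,k*\Big[\varphi\nabla q+\frac12q\nabla\varphi\Big](z).\tag{6}$$

**Proof.** As a function of $y$, the quotient $k(z-y)k(z'-y)/K(z-z')$ is the density of $(z+z')/2+\sigma Z/2$. Hence $p(z)$ times the left side of (6) is

$$\int k(z-y)\varphi(y)\int k(z'-y)(z'-z)\,\mu(dz')\,dy
=\int k(z-y)\varphi(y)\Big[\frac{\sigma^2}2\nabla q(y)+(y-z)q(y)\Big]dy.$$

Substitute $(y-z)k(z-y)=-\frac{\sigma^2}2\nabla_y[k(z-y)]$ and integrate by parts. □

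### 3.2. Low-discrepancy sequences

Given integers $b_1,\dots,b_n\ge2$, an *elementary interval* is a subset of $X$ of the form $\prod_i[a_ib_i^{-l_i},(a_i+1)b_i^{-l_i})$, with integers $a_i,l_i\ge0$.

**Assumption 2.** The sample consists of the first $L$ terms of a fixed sequence in $[0,1)^n$. There are bases $b_i$ and a constant $A_0$ such that $L|\mu(E)-\lambda(E)|\le A_0$ for all $L$ and all elementary intervals $E$.

A $(d,n)$-sequence in base $b$ satisfies this with $A_0=b^d$. Indeed, each aligned block of $b^{l+d}$ terms puts exactly $b^d$ points in an elementary interval of volume $b^{-l}$. This covers the Sobol', Faure and Niederreiter sequences. The Halton sequence satisfies it with $A_0=1$, since it visits each elementary interval along one residue class of indices. See [18] for these facts.

Put $\delta=L^{-1/n}$. Comparison with elementary intervals shows that, under Assumption 2,

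$$\text{every $\delta$-cube contains at most $C$ points},\qquad d(y)\le C\delta\ \text{ for }y\in X.\tag{7}$$

**Lemma 4.** *Under Assumption 2, $\eta\le C\log^n(2+N)/N$.*

**Proof.** Let $B\subset X$ be a box with sides at most $s\le1$, and put $Q=2+Ls^n$. Choose $l_i$ with $b_i^{-l_i}\le s/Q<b_i^{1-l_i}$. Round the $i$th side of $B$ inward and outward to multiples of $b_i^{-l_i}$. The volumes of the two resulting boxes differ by at most $Cs^n/Q\le C/L$. Each of them is a disjoint union of at most $C\log^nQ$ elementary intervals. Therefore

$$L|\mu(B)-\lambda(B)|\le C\log^n(2+Ls^n).$$

By intersection with $X$, this extends to all boxes and all $s>0$.

Now let $R_1,\dots,R_n$ be independent, with density proportional to $s^2e^{-s^2}$ on $s>0$. Then

$$k(y)=\mathrm E\prod_i\frac{\mathbf 1\{|y_i|\le\sigma R_i\}}{2\sigma R_i},$$

and consequently

$$\eta\le\frac CN\,\mathrm E\,\frac{\log^n\big(2+N(2\max_iR_i)^n\big)}{R_1\cdots R_n}\le\frac{C\log^n(2+N)}N.\qquad\square$$

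## 4. Error propagation with Nadaraya–Watson models

### 4.1. Cancellation along a reversible chain

Averages of antisymmetric functions accumulate along the free chain as a martingale does. The following lemma transfers this to a controlled process, at a price given by its entropy.

**Lemma 5.** *Let $g$ be a real antisymmetric function of two sample points, and put $\gamma(z_i)=\sum_jP_{ij}g(z_i,z_j)$. Suppose that $\beta,\omega>0$ satisfy, for all $i$,*

$$|\gamma(z_i)|\le\beta,\qquad\sum_jP_{ij}\,e^{\pm\omega(g(z_i,z_j)-\gamma(z_i))}\le e^{\omega^2\beta^2}.$$

*Then, for every process $\xi$ on the sample and all $t_0\ge0$, $t\ge1$,*

$$\mathrm E\max_{l\le t}\Big|\sum_{s=t_0}^{t_0+l-1}\gamma(\xi_s)\Big|\le\frac4\omega\Big[\mathrm{Ent}_{t_0+t}+\log(3\|\rho_{t_0}\|_2)+\omega^2\beta^2t\Big].$$

**Proof.** Denote the maximum by $S^*$. First take the stationary free chain and $t_0=0$. Then

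$$F_l=\sum_{s<l}[g(\xi_s,\xi_{s+1})-\gamma(\xi_s)]$$

is a martingale. Let $F'$ be the same functional of the reversed path $(\xi_t,\dots,\xi_0)$. By reversibility it has the same law as $F$. Antisymmetry gives

$$F_l+F'_t-F'_{t-l}=-2\sum_{s<l}\gamma(\xi_s)+\gamma(\xi_0)-\gamma(\xi_l).$$

Thus $S^*\le\max_l|F_l|+\max_l|F'_l|+\beta$. Doob's $L^2$ inequality for $e^{\pm\omega F_l/2}$ gives $\mathrm E\,e^{\omega\max_l|F_l|}\le8e^{\omega^2\beta^2t}$. By Cauchy–Schwarz,

$$\mathrm E\,e^{\omega S^*/2}\le8e^{\omega\beta/2+\omega^2\beta^2t}\le9e^{2\omega^2\beta^2t}.$$

Next take the free chain with the given initial law, and any $t_0$. The Markov property and Cauchy–Schwarz give

$$\mathrm E_{\rm free}\,e^{\omega S^*/4}\le3\|\rho_{t_0}\|_2\,e^{\omega^2\beta^2t}.$$

The claim follows from the entropy inequality $\mathrm E\,Y\le\mathrm{Ent}_{t_0+t}+\log\mathrm E_{\rm free}\,e^Y$, with $Y=\omega S^*/4$. □

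### 4.2. An error bound for arbitrary samples

**Theorem 1.** *Under Assumption 1, for every finite sample in $X$, every $\sigma>0$ and every $T\ge1$,*

$$\mathrm{err}\le C\big(\sigma\sqrt T+\eta\big),$$

*where $C$ depends only on $n$, $\Lambda$ and $r$.*

**Proof.** Since $\mathrm{err}\le2\Lambda\sqrt n$, we may assume that $\sigma\sqrt T$ and $\eta$ are below a small constant depending on $n$ and $r$. In particular, Lemma 2(b) applies. Put $\varepsilon=\eta+\sigma$, and fix an initial state and a strategy.

*Step 1: reduction to the accumulated mean shift.* We have

$$q-1=k*(\mu-\lambda)-k*\mathbf 1_{X^c},\qquad p-1=k*k*(\mu-\lambda)-K*\mathbf 1_{X^c}.$$

Gaussian tail bounds and $\int|\nabla^ik|\le C\sigma^{-i}$ show that, on $D_1$,

$$|q-1|+|p-1|+\sigma|\nabla p|+\sigma^2|\nabla^2p|\le C\varepsilon.$$

Hence $p,q\ge1/2$ on $D_1$, and

$$|m|\le C\varepsilon\sigma,\qquad|\nabla m|\le C\varepsilon\qquad\text{on }D_1.\tag{8}$$

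The variables $\mathbf 1\{t<\tau\}(\xi_{t+1}-y_t-m(y_t))$ are martingale differences. By (4), their second moments are at most $C\sigma^2$, and $\mathrm E|\xi_0-x|\le C\sigma$. Lemma 1 and Doob's inequality give

$$\mathrm{err}\le C\big(\sigma\sqrt T+\sup\mathrm E\,S\big),\qquad S=\max_{l\le\tau}\Big|\sum_{t<l}m(y_t)\Big|.$$

If $\sigma<\Lambda/T$, then (8) gives $S\le C\varepsilon$ and we are done. Assume from now on that $\Lambda/T\le\sigma$. Then (5) holds with $\ell=\Lambda/T$.

*Step 2: a small antisymmetric representation of $m$.* Choose a smooth $\psi$ with values in $[0,1]$, supported in $D_1$ and equal to 1 on $D_2$. Apply Lemma 3 with

$$\varphi=\psi\,(1-q^{-2}).$$

Then $|\varphi|\le C\varepsilon$, so $|g_\varphi(z,z')|\le C\varepsilon|z'-z|$. The reason for this choice is the identity

$$\varphi\nabla q+\tfrac12q\nabla\varphi=\nabla q+\Big[(\psi-1)\nabla q+\tfrac12(q-q^{-1})\nabla\psi\Big].$$

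The term $\nabla q$ contributes exactly $m(z)$ to (6). The bracket vanishes on $D_2$. It is at most $C/\sigma$ in norm everywhere, by the bound on cubes in Lemma 2(b). Also $\int_{|y|>r}k\le C\sigma$. Writing $\gamma$ for the left side of (6), we obtain $|\gamma-m|\le C\sigma^2$ on $D_3$.

By (8), $|m(y_t)-m(\xi_t)|\le C\varepsilon/T$ for $t<\tau$. Therefore

$$S\le C\varepsilon+CT\sigma^2+\max_{l\le T}\Big|\sum_{t<l}\gamma(\xi_t)\Big|.\tag{9}$$

*Step 3: spreading of the free chain.* We claim that

$$\|\rho_t\|_2^2\le C(\sigma^2t)^{-n/2},\qquad1\le t\le T.\tag{10}$$

Partition $X$ into congruent dyadic cells with side in $(2R\sigma,4R\sigma]$. By Lemma 2(b), $\pi_i$ is comparable to $1/L$, and each cell has $\pi$-measure comparable to $\sigma^n$. For points in equal or adjacent cells, $\pi_iP_{ij}\ge c\sigma^{-n}\pi_i\pi_j$.

Let $\mathcal E(v)=\frac12\sum_{i,j}\pi_iP_{ij}(v_i-v_j)^2$, and let $v_Q$ be the $\pi$-average of $v$ on a set $Q$. For adjacent cells $Q,Q'$, the preceding bounds show that

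$$\sum_{z_i\in Q}\pi_i(v_i-v_Q)^2+\sigma^n(v_Q-v_{Q'})^2$$

is at most $C$ times the part of $\mathcal E(v)$ coming from $Q\cup Q'$.

Let $B$ be a dyadic cube of side $s$ made of $J^n$ cells. The Poincaré inequality on the grid $\{1,\dots,J\}^n$ has constant $CJ^2$. Applied to the cell averages, it bounds $\sum_{z_i\in B}\pi_i(v_i-v_B)^2$ by $C(s/\sigma)^2$ times the part of $\mathcal E(v)$ coming from $B$. Summing over $B$ and using $\pi(B)\ge cs^n$, we get

$$\|v\|_2^2\le C_1\big[(s/\sigma)^2\mathcal E(v)+s^{-n}\|v\|_1^2\big].$$

After enlarging $C_1$, this holds for every $s\in[\sigma,1]$.

The sequence $W_t=\|\rho_t\|_2^2$ is nonincreasing. Since $\rho_0(z_j)=w_j(x)/\pi_j\le C\sigma^{-n}$, we may assume $W_0\le2C_1\sigma^{-n}$. The spectrum of $P$ lies in $[0,1]$, so $W_t-W_{t+1}\ge\mathcal E(\rho_t)$. While $W_t\ge2C_1$, the choice $s=(2C_1/W_t)^{1/n}$ gives

$$W_t-W_{t+1}\ge c\sigma^2W_t^{1+2/n},\qquad\text{hence}\qquad W_{t+1}^{-2/n}\ge W_t^{-2/n}+c\sigma^2.$$

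Since $\sigma^2T\le1$, this proves (10).

*Step 4: summation over time.* By (4), each component of $g_\varphi(z_i,\cdot)$ is sub-Gaussian under $w(z_i)$ with parameter $C\varepsilon\sigma$. This holds at all sample points, including those near the boundary. Thus Lemma 5 applies componentwise, with $\beta=C\varepsilon\sigma$ and any $\omega>0$.

Apply it to the blocks of times $[t,\min(2t,T))$, for $t=1,2,4,\dots$ below $T$, and optimize $\omega$. By (5) and (10), the expected maximal partial sum in a block is at most

$$C\varepsilon\sigma\sqrt t\,\Big(\frac t{T^2\sigma^2}+1+\log\frac1{\sigma^2t}\Big)^{1/2}\le C\varepsilon\Big(\frac tT+(\sigma^2t)^{1/4}\Big).$$

These bounds add up to at most $C\varepsilon$, and time 0 contributes at most $C\varepsilon\sigma$. So (9) gives $\mathrm E\,S\le C(\varepsilon+T\sigma^2)$, uniformly in the initial state and the strategy. Since $\sigma$ and $T\sigma^2$ are at most $\sigma\sqrt T$, the theorem follows. □

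The proof also provides a policy when the disturbances are observed. Simulate $\xi_t$ on line, and apply to the real system the decision stored at $\xi_t$. The expected cost is then within $C(\sigma\sqrt T+\eta)$ of the optimum. This is a form of control with a guide [19].

### 4.3. Friction caused by narrow kernels

The bound of Theorem 1 is small only if the kernel covers many points. We now show that otherwise the scheme makes a systematic error, whose sign does not depend on the arrangement of the points.

**Theorem 2.** *For every $n$ and $M$ there are $\kappa\in(0,1)$ and $C$ with the following property. Take a finite sample in $\mathbb R^n$ with at most $M$ points in each $\sigma$-cube, a unit vector $e$, and $0<a\le\kappa\sigma$. Let $\xi_{t+1}$ be drawn from $w(\xi_t+ae)$, and suppose that $\rho_0\le A$. Then, for all $T\ge1$,*

$$\mathrm E\,e\cdot(\xi_T-\xi_0)\le(1-\kappa)\,aT+C(1+\log A)\frac{\sigma^2}a.$$

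The true displacement is $aT$. For bounded $A$, the last term is negligible as soon as $aT\gg\sigma\sqrt T$.

**Proof.** By scaling, take $\sigma=1$. Put $\Delta_t=e\cdot(\xi_{t+1}-\xi_t)$. For a sample point $z$, define

$$\Psi_z(s)=\log\sum_jw_j(z)\exp\big(s\,e\cdot(z_j-z)\big),\qquad V(z)=\sum_jw_j(z)\big(e\cdot(z_j-z)\big)^2.$$

By Lemma 2(a), the first three derivatives of $\Psi_z$ are uniformly bounded on $[-1,1]$. Moreover, $\Psi_z'(0)=e\cdot m(z)$ and $\Psi_z''(0)\le V(z)$. Hence

$$\mathrm E[\Delta_t\mid\xi_t]=\Psi'_{\xi_t}(a)\le e\cdot m(\xi_t)+aV(\xi_t)+Ca^2.\tag{11}$$

*Step 1: the mean shift.* With respect to the stationary free chain, the path has density

$$\rho_0(\xi_0)\exp\sum_{t<T}\big[a\Delta_t-\Psi_{\xi_t}(a)\big].$$

By reversibility, $\exp\sum_{t<T}[a\Delta_t-\Psi_{\xi_{t+1}}(-a)]$ is also a probability density. The relative entropy of the first with respect to the second is nonnegative, so

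$$\sum_{t<T}\mathrm E\big[\Psi_{\xi_t}(a)-\Psi_{\xi_{t+1}}(-a)\big]\le\log A.$$

Replacing $\xi_{t+1}$ by $\xi_t$ changes the sum by at most $Ca$. Since $\Psi_z(a)-\Psi_z(-a)=2a\,e\cdot m(z)+O(a^3)$, we obtain

$$\sum_{t<T}\mathrm E\,e\cdot m(\xi_t)\le\frac{\log A}{2a}+C+Ca^2T.\tag{12}$$

*Step 2: the second moment.* Let $\partial$ denote the derivative along $e$, so that $V=1+\partial^2p/p$. Take $\varphi=2\,\partial\log q$.

The vector $\nabla\log q$ is twice the mean shift for bandwidth $1/\sqrt2$. Lemma 2(a) therefore gives $|\varphi(y)|\le C(1+d(y))$. The gradient of $\varphi$ is bounded, since $\nabla^2\log q$ is an affine function of a covariance matrix on a finite set. So Lemma 3 applies.

Let $g=e\cdot g_\varphi$, and let $\gamma$ be its average as in Lemma 5. Because $\varphi\,\partial q+\frac12q\,\partial\varphi=\partial^2q+(\partial q)^2/q$, Eq. (6) becomes

$$V=1-\mathcal I+\gamma,\qquad\mathcal I=\frac1p\;k*\frac{(\partial q)^2}q.\tag{13}$$

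We have $|g(z,z')|\le C(1+|z-z'|^2)$. By Lemma 2(a), the hypotheses of Lemma 5 hold with $\beta=C$ and any $\omega\le c$. Take $\omega=a$, which is allowed if $\kappa$ is small. By (5) and $\|\rho_0\|_2^2\le A$,

$$\sum_{t<T}\mathrm E\,\gamma(\xi_t)\le CaT+C(1+\log A)/a.\tag{14}$$

*Step 3: $\mathcal I\ge c_*$ at every sample point, for some $c_*=c_*(n,M)>0$.* Suppose not. After translation, there are samples containing the origin, and unit vectors, for which $\mathcal I(0)\to0$. The quantity $\mathcal I$ is unchanged if $\mu$ is replaced by the counting measure of the sample. With that normalization, $p(0)\le CM$.

Along a subsequence, the unit vectors converge to some $e$, and the counting measures converge vaguely to a measure $\mu_\infty$. This measure has an atom at the origin and uniformly bounded mass on unit cubes. The functions $q$ and their gradients converge locally uniformly to $k*\mu_\infty>0$ and its gradient.

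Fatou's lemma gives $k*\partial\mu_\infty=0$. The Fourier transform of $k$ has no zeros, so $\partial\mu_\infty=0$ as a tempered distribution. Thus $\mu_\infty$ is invariant under all translations along $e$. This is impossible for a locally finite measure with an atom.

Combining (11)–(14) now gives

$$\sum_{t<T}\mathrm E\,\Delta_t\le(1-c_*+Ca)\,aT+C(1+\log A)/a.$$

It remains to choose $\kappa$ so small that $(C+1)\kappa\le c_*$. □

## 5. Sample size and bandwidth selection

Let $L$ and $\sigma$ depend on $T$. We call the scheme *convergent* if $\mathrm{err}\to0$ as $T\to\infty$ for every family of problems satisfying Assumption 1 with $\Lambda$ and $r$ independent of $T$.

**Theorem 3.** *Under Assumption 2, the scheme is convergent if and only if*

$$\sigma\sqrt T\to0\qquad\text{and}\qquad L^{1/n}(\sigma+1/T)\to\infty.$$

*If these conditions fail, convergence already fails for a fixed problem with $f$ constant and $h=0$.*

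**Proof.** *Sufficiency.* By passing to subsequences, we may assume that $N\to\infty$ or that $N$ is bounded. In the first case, apply Theorem 1 and Lemma 4. In the second, $\sigma\le C\delta$, and (2) forces $T\delta\to0$. By (7) and Lemma 2(a), $\sum_jw_j(y)|z_j-y|\le C\delta$ on $X$. Lemma 1 then gives $\mathrm{err}\le CT\delta\to0$.

*Necessity.* Let $e$ be the first coordinate vector. We use the problems with

$$X_0=[\tfrac14,\tfrac12]^n,\qquad h=0,\qquad f\equiv ve,\qquad0\le v\le\tfrac14,$$

and $H$ any 1-Lipschitz function. They satisfy Assumption 1 with $r=1/16$, and $\hat J_0(x)=\mathrm E\,H(\xi_T)$. Suppose that $\mathrm{err}\to0$ for each of them. Taking $H(y)=|y-x-ve|$ shows that, for every fixed $x\in X_0$ and $v$,

$$\mathrm E|\xi_T-x-ve|\to0.\tag{15}$$

With $v=0$ and $x$ not a term of the sequence, this implies $L\to\infty$. In particular, $\mu(X_0)\to4^{-n}$.

Suppose that $T\sigma^2\ge c$ along a subsequence. Then $1/T\le\sigma$ for large $T$. The bound (4) holds with a uniform constant whenever $d(y)\le\sigma$. This is trivial for $\sigma>1$. For $\sigma\le1$ it follows from Lemmas 2(b) and 4 if $N$ exceeds a large constant, and from (7) and Lemma 2(a) otherwise.

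By (5), the relative entropy of the process with $v=1/4$ with respect to the process with $v=0$ is at most $C/(T\sigma^2)\le C$. But by (15) their terminal laws concentrate at different points, which forces this entropy to diverge. This contradiction proves that $T\sigma^2\to0$.

Now suppose that $\sigma+1/T\le C\delta$ along a subsequence. By (7), there is an integer $M$ such that all $\sigma$-cubes and all $(1/T)$-cubes contain at most $M$ points. Take $H(y)=e\cdot y$, and write $a=v/T$. After passing to a further subsequence, one of two cases occurs.

*Case 1: $T\sigma\ge c_0>0$.* Take $v=\min(\kappa c_0,1/4)$, with $\kappa$ from Theorem 2, so that $a\le\kappa\sigma$. We have

$$1\le\sum_j\exp(-|z_i-z_j|^2/2\sigma^2)\le CM.$$

Hence $\pi$ is comparable to $\mu$, and $\pi(X_0)\ge c$.

Draw the initial state $x$ from $\pi$ conditioned on $X_0$. Since $\pi$ is stationary for $P$, we have $\rho_0\le1/\pi(X_0)\le C$. Also $\mathrm E|\xi_0-x|\le C\sigma$. Theorem 2 gives

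$$\mathrm E\big[\hat J_0(x)-J_0^\circ(x)\big]=\mathrm E\,e\cdot(\xi_T-x)-v\le-\kappa v+CT\sigma^2/v+C\sigma.$$

The right side tends to $-\kappa v<0$, a contradiction.

*Case 2: $T\sigma\to0$.* Take $v=1/(4M)$, so that $a/\sigma\to\infty$. Join two sample points if their distance is at most $4a$. A connected set of $M+1$ points would have diameter at most $4aM=1/T$, which is impossible. So each component has at most $M$ points and diameter at most $4aM$.

Call a jump of $\xi$ *long* if its length exceeds $4a$. Between long jumps the process stays in one component. Hence

$$|\xi_T-\xi_0|\le4aM+(1+M)\cdot(\text{total length of the long jumps}).$$

A long jump has $|\xi_{t+1}-y_t|>3a$, and its length is at most $2|\xi_{t+1}-y_t|$. Since $d(y_t)\le a$, Lemma 2(a) bounds the expected contribution of one stage, for large $T$, by

$$Ca\exp\Big(-\frac{9a^2}{4\sigma^2}+\frac{a^2}{2\sigma^2}\Big)=o(a).$$

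Thus $\mathrm E|\xi_T-\xi_0|\to0$. Taking for $x$ a sample point in $X_0$, we get $\hat J_0(x)-J_0^\circ(x)\to-v$. This is again a contradiction. □

**Corollary 1.** *Let Assumption 2 hold, and put $\Gamma=L/T^{n/2}$.*

*(i) A convergent choice of bandwidth exists if and only if $\Gamma\to\infty$.*

*(ii) Under Assumption 1, if $\Gamma\ge2$ and $L\sigma^n=\Gamma^{1/(n+1)}$, then $\mathrm{err}\le C\,\Gamma^{-1/(n+1)}\log^n\Gamma$.*

*(iii) If $L\sigma^n$ is bounded, the scheme is convergent if and only if $L/T^n\to\infty$.*

**Proof.** Since $\sigma\sqrt T=(N/\Gamma)^{1/n}$, part (ii) follows from Theorem 1 and Lemma 4. It gives the "if" part of (i). Conversely, (2) implies $\delta=o(T^{-1/2})$. For bounded $N$, (2) is equivalent to $T\delta\to0$, which proves (iii). □

These results settle how the rule of [2] must be tuned for the present class of problems. That rule fixes a fraction $p_0$ of the sample and a level $\nu\in(0,1)$. It makes the kernel fall to $\nu$ at the corners of a cube of volume $p_0$, that is,

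$$\sigma^2=\frac{n\,p_0^{2/n}}{8\log(1/\nu)}.$$

Keep $\nu$ fixed. A fixed fraction $p_0$ is never convergent. A fixed number $p_0L$ of covered points is convergent only for $L\gg T^n$. Every choice with $p_0L\to\infty$ and $p_0T^{n/2}\to0$ is convergent, however slowly $p_0L$ grows.

The threshold $T^{n/2}$ cannot be reached by adding up uniform one-stage errors, even in the interior and for linear functions. To see this, let $N\ge1$ and $\sigma\sqrt T\le1$, and let $m_L$ be the mean shift of the first $L$ points. At a point $y$ at distance $\sigma$ from $z_{L+1}$, the new point receives a weight $w\ge c/N$, and

$$m_{L+1}(y)=(1-w)\,m_L(y)+w\,(z_{L+1}-y).$$

It follows that

$$T\max\big(|m_L(y)|,|m_{L+1}(y)|\big)\ge cT\sigma/N\ge c\,T^{(n+1)/2}/L.$$

In the range $T^{n/2}\ll L\ll T^{(n+1)/2}$, the bound $T\varepsilon$ therefore diverges for at least one of the sizes $L$ and $L+1$. With the bandwidth of Corollary 1(ii), the actual error tends to zero for both.

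## 6. Conclusions and further developments

For Lipschitz problems with steps of order $1/T$ and interior trajectories, we have found the exact conditions under which ADP with a Gaussian NW model on a fixed low-discrepancy sample converges. The required sample size is the square root of the one given by the standard analysis. The saving is available only if the number of points under the kernel grows.

The constants depend on the dimension, and we do not claim that the rate in Corollary 1(ii) is optimal. The results concern the computed cost and the policy described after Theorem 1. They do not cover the on-line policy of [2], which minimizes against $\hat J_{t+1}$ at the true state. The inventory model of [2] also lies outside our class, because its forecasts are renewed at every stage. Such fast components, disturbances of order $T^{-1/2}$, and samples that change between stages would each require a substitute for the comparison with a reversible chain.
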